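\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprd}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Nonexistence results on the Lagrange multiplier approach]{Long-time nonexistence results on\\ the Lagrange multiplier approach\\ for the Cahn--Hilliard equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the long-time solvability of the Lagrange multiplier approach of Cheng, Liu, and Shen.
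Its solutions dissipate the original energy for every step size, but each step requires a root of a scalar equation.
We consider its Crank--Nicolson version for the Cahn--Hilliard equation in dimensions one to three, with either standard predictor and any stabilization constant $0\le S<2$, which includes the natural splitting.
We prove that, for every step size, a Baire-generic $H^1$ datum below an explicit energy level has no global solution with nonnegative multipliers.
For the one-dimensional Neumann problem below a smaller level, generic $C^\infty$ data have no global solution at all.
For that problem and the first-order predictor, we also find the sharp amount of stabilization needed for convergence to a nonconstant isolated local minimizer.
The main estimates do not depend on how the multipliers are chosen.
As a result, they also show that the Crank--Nicolson scalar auxiliary variable scheme with $0\le S<2$ has an incorrect limit point for every step size and generic low-energy $H^1$ data.
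\end{abstract}

\maketitle

\section{Introduction}

We study time discretizations of the Cahn--Hilliard equation
\begin{equation}\label{eq:CH}
 \partial_t u=\Delta\bigl(-\eps^2\Delta u+F'(u)\bigr),\qquad F(u)=\tfrac14(u^2-1)^2,
\end{equation}
on the torus $\TT^d=(\RR/2\pi\ZZ)^d$, where $d\le3$ and $\eps>0$.
It is the gradient flow, with mobility $-\Delta$, of the energy
\[
 V(u)=\int\Bigl(\frac{\eps^2}{2}|\nabla u|^2+F(u)\Bigr).
\]
All spatial integrals are normalized so that $\int1=1$.

Coarsening is slow, and so \eqref{eq:CH} has to be integrated over long times.
This has motivated cheap schemes that satisfy a dissipation law for every step size.
The scalar auxiliary variable (SAV) approach~\cite{SXY} treats a quadratic part of $V$ implicitly, treats the rest explicitly, and multiplies the explicit force by a scalar.
It dissipates a modified energy.
The Lagrange multiplier approach of Cheng, Liu, and Shen~\cite{CLS} determines the scalar from a nonlinear equation, so that $V$ itself is dissipated.

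This dissipation law has content only as long as the scalar equation has a root.
In finite dimensions and for the first-order predictor, Onuma and Sato~\cite{OS} proved that one step can be taken under a nondegeneracy condition, with a step size that depends on the current state.
When the quadratic part is zero, they obtained solvability for every step size.
Cheng, Shen, and Wang~\cite{CSW} analyzed a damped variant of the scheme for \eqref{eq:CH}.
They proved solvability and error estimates for smooth solutions and small steps, on finite intervals where the time derivative of the nonlinear energy stays away from zero.
Other works avoid the question by relaxing the scalar equation~\cite{JZ,ZQW}.
To our knowledge, it has not been decided whether the original scheme for \eqref{eq:CH} can be run for all time with some fixed step size.

We show that generically it cannot.
The results cover both the predictor of \cite{OS} and the extrapolation of \cite{CLS}.
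They allow any stabilization constant $0\le S<2=F''(\pm1)$, and they concern phase-separated data, that is, data below an explicit energy level.

First, for every step size, a generic datum in $H^1$ has no global solution with nonnegative multipliers (Theorem~\ref{thm:generic}).
The exact multiplier is $1$.
Refining the step does not remove the difficulty.
After a step-dependent perturbation that is small in $H^1$, the multipliers can stay in a given compact subset of $(0,\infty)$ only for a time bounded uniformly as the step size tends to zero (Theorem~\ref{thm:lifespan}).

Second, the obstruction persists for smooth data.
For the one-dimensional Neumann problem at sufficiently low energy, generic $C^\infty$ data have no global solution, whichever real roots are chosen (Theorem~\ref{thm:neumann}).
For small $\eps$, the same is true of the usual $\tanh$ profile.
In all dimensions $d\le3$, a H\"older-bounded solution with generic smooth data cannot converge to a nonconstant equilibrium $u_\infty$ with $\max F''(u_\infty)>S$ (Theorem~\ref{thm:conv}).
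This threshold is sharp in one dimension for the first-order predictor (Theorem~\ref{thm:exist}).

\smallskip

The underlying linear mechanism is classical.
The Crank--Nicolson rule barely damps high frequencies, and this interacts badly with explicit terms (see~\cite{ARW}).
With the multiplier frozen at $1$ and step size $h$, the first-order scheme linearized at $u=\pm1$ amplifies every frequency $\xi$ with $h|\xi|^2(2-S)>2$.
However, the multiplier is introduced precisely to override such linear restrictions, and it does so when the quadratic part is zero~\cite{OS}.
What we prove is that here no bounded sequence of multipliers with a positive lower bound can do so, even far from equilibrium.

Since this statement does not use the scalar equation, it also applies to the Crank--Nicolson SAV scheme.
Bouchriti, Pierre, and Alaa~\cite{BPA} observed that SAV schemes may converge to modified steady states.
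We show that, in the present setting, an incorrect limit point is generic however small the step is (Theorem~\ref{thm:sav}).
For the damped scheme of \cite{CSW} we prove less: for small $\eps$, multipliers close to $1$ cannot be maintained beyond the linear stability limit (Theorem~\ref{thm:damped}).
Throughout, genericity is meant in the sense of Baire category.

Section~\ref{sec:pre} recalls the scheme and collects elementary facts.
Section~\ref{sec:non} contains the nonexistence theorems, and Section~\ref{sec:ex} the matching existence theorem.
The two variants are treated in Section~\ref{sec:var}, and Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ and $\inprd{\cdot}{\cdot}$ for the norm and inner product of $L^2(\TT^d)$.
For $g$ with mean zero, we put $\norm{g}_{-1}^2=\inprd{g}{(-\Delta)^{-1}g}$, so that
\begin{equation}\label{eq:interp}
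 \norm{g}^2\le\norm{g}_{-1}\norm{\nabla g}.
\end{equation}
We fix a mass $m\in(-1,1)$ and set $X=\{u\in H^1(\TT^d):\int u=m\}$.
An \emph{equilibrium} is a function $u\in X$ for which $-\eps^2\Delta u+F'(u)$ is constant.
For $d=1$, we denote by $X_{\mathrm e}$ the set of even functions in $X$.
It represents the Neumann problem on $(0,\pi)$.
The spaces $X\cap C^\infty$ and $X_{\mathrm e}\cap C^\infty$ carry the $C^\infty$ topology.
A set is \emph{meagre} if it is a countable union of nowhere dense sets.

\subsection{Lagrange multiplier approach}

For a stabilization constant $S\ge0$, we split the energy as $V(u)=\frac12\inprd{u}{Qu}+E(u)$, where
\[
 Q=-\eps^2\Delta+S,\qquad E(u)=\int\Bigl(F(u)-\frac S2u^2\Bigr).
\]
The natural splitting is $S=0$.
The gradient of $E$ is $f(u)$, where
\[
 f(t)=t^3-(1+S)t,\qquad f'(t)=3(t^2-c^2),\qquad c:=\sqrt{(1+S)/3}.
\]
With step size $h>0$ and $\delta u_k:=u_{k+1}-u_k$, the scheme of \cite{CLS} reads
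\begin{subequations}\label{eq:LM}
\begin{align}
 \frac{\delta u_k}{h}&=\Delta\Bigl(Q\,\frac{u_{k+1}+u_k}{2}+\eta_kf(u_k^*)\Bigr),\label{eq:LM1}\\
 E(u_{k+1})-E(u_k)&=\eta_k\inprd{f(u_k^*)}{\delta u_k}.\label{eq:LM2}
\end{align}
\end{subequations}
The predictor is
\[
 u_k^*=(1+\beta)u_k-\beta u_{k-1},\qquad u_{-1}:=u_0,\qquad\beta\in\{0,\tfrac12\}.
\]
The choice $\beta=0$ is the one in \cite{OS}, and $\beta=\frac12$ is the one in \cite{CLS}.
We put $\theta:=1+2\beta$.
Unless stated otherwise, $h>0$, $S\ge0$, and $\beta$ are arbitrary and fixed.

Let $A$ and $B$ be the Fourier multipliers with symbols
\[
 a(\xi)=\Bigl(1+\frac h2|\xi|^2(\eps^2|\xi|^2+S)\Bigr)^{-1},\qquad b(\xi)=h|\xi|^2a(\xi).
\]
Then \eqref{eq:LM1} is equivalent to
\begin{equation}\label{eq:AB}
 u_{k+1}+u_k=2Au_k-\eta_kBf(u_k^*).
\end{equation}
Since $H^1\subset L^6$, this recursion preserves $X$ and $X_{\mathrm e}$ for every real $\eta_k$.
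For sequences in $X$, another equivalent form is
\begin{equation}\label{eq:weak}
 \frac1h(-\Delta)^{-1}\delta u_k+Q\,\frac{u_{k+1}+u_k}{2}+\eta_kf(u_k^*)=\text{constant}.
\end{equation}
We call an infinite sequence $(u_k,\eta_k)_{k\ge0}$ in $X\times\RR$ an \emph{orbit} if it satisfies \eqref{eq:LM1}.
A \emph{global solution} is an orbit that also satisfies \eqref{eq:LM2}.

\begin{lemma}[\cite{CLS}]\label{lem:diss}
Equation~\eqref{eq:LM1} implies
\[
 V(u_{k+1})-V(u_k)+\frac1h\norm{\delta u_k}_{-1}^2=E(u_{k+1})-E(u_k)-\eta_k\inprd{f(u_k^*)}{\delta u_k}.
\]
Hence, solutions of \eqref{eq:LM} satisfy $V(u_{k+1})\le V(u_k)$ and $\sum_k\norm{\delta u_k}_{-1}^2\le hV(u_0)$.
In particular, they are bounded in $H^1$.
\end{lemma}

\begin{proof}
Test \eqref{eq:weak} with $\delta u_k$, and use $V(u)\ge\frac{\eps^2}{2}\norm{\nabla u}^2$.
\end{proof}

\subsection{Phase-separated states and limit points}

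If $S<2$, then $1/\sqrt3\le c<1$, and we define
\[
 V_c:=\tfrac14(1-c)^2(1-|m|)^2,\qquad\gamma_0:=3c(1-c).
\]
These numbers do not depend on $\eps$, whereas a state with well-resolved interfaces of bounded area has energy $O(\eps)$.
Thus, for small $\eps$, such states belong to the open set $\{V<V_c\}$.

\begin{lemma}\label{lem:low}
Let $S<2$, $u\in X$, and $V(u)<V_c$.
Then $\operatorname{ess\,sup}u>c$, $\operatorname{ess\,inf}u<-c$, and $\int f'(u)\ge\gamma_0$.
\end{lemma}

\begin{proof}
We have $\int|1-u^2|\le2\sqrt{V(u)}<(1-c)(1-|m|)$.
If $u\le c$ almost everywhere, then $|1-u^2|\ge(1-c)|1+u|$.
The integral of the right-hand side is at least $(1-c)(1+m)$, which is a contradiction.
The infimum is treated in the same way.
Finally, $\int f'(u)=3(1-c^2)-3\int(1-u^2)\ge3(1-c^2)-3(1-c)=\gamma_0$.
\end{proof}

By a \emph{limit point} of an orbit, we mean the $L^2$ limit of a subsequence of $(u_k)$.

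\begin{lemma}\label{lem:limit}
Let an orbit be bounded in $H^1$ and satisfy $\norm{\delta u_k}_{-1}\to0$.
Suppose that $u_{k_j}\to u$ in $L^2$ and that $u$ is not constant.
Then $u_{k_j}^*\to u$ in $L^4$, the multipliers $\eta_{k_j}$ converge to a real number $\eta\ne0$, and $Qu+\eta f(u)$ is constant.
If $u$ is an equilibrium, then $\eta=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:interp} and compact embedding, $u_{k_j}$, $u_{k_j+1}$, and $u_{k_j}^*$ converge to $u$ weakly in $H^1$ and strongly in $L^4$.
The function $f(u)$ is not constant, because an $H^1$ function with finitely many values is constant.
Choose a trigonometric polynomial $\phi$ with mean zero and $\inprd{f(u)}{\phi}\ne0$.
Testing \eqref{eq:weak} with $\phi$ shows that $\eta_{k_j}$ has a finite limit $\eta$.
We may then pass to the limit in \eqref{eq:weak}.
If $\eta=0$, then $Qu$ is constant, and so is $u$.
If $u$ is an equilibrium, then $(1-\eta)f(u)$ is constant, which forces $\eta=1$.
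\end{proof}

Let $S<2$, and consider a global solution with $V(u_0)<V_c$.
By weak lower semicontinuity, its limit points have energy at most $V(u_0)$.
Applying Lemmas~\ref{lem:low} and~\ref{lem:limit} to arbitrary convergent subsequences, we obtain
\begin{equation}\label{eq:asymp}
 \sup_k|\eta_k|<\infty,\qquad\liminf_{k\to\infty}|\eta_k|>0,\qquad\liminf_{k\to\infty}\int f'(u_k^*)\ge\gamma_0.
\end{equation}

\section{Nonexistence theorems}\label{sec:non}

This section contains two arguments, both of which apply to arbitrary orbits.
The first follows a high-frequency wave forward in time and needs no information about where the interfaces are (Section~\ref{sec:energy}).
The second runs backward from $k=\infty$ and shows that the datum must be exceptionally smooth wherever a phase persists (Section~\ref{sec:smooth}).

\subsection{Nonexistence results in the energy space}\label{sec:energy}

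A wave of frequency $N$ changes sign at every step, and its amplitude evolves over about $N^2$ steps.
The next lemma identifies this evolution in the limit $N\to\infty$.
No regularity of the multipliers with respect to $k$ is assumed.

\begin{lemma}\label{lem:growth}
Let $h_j>0$ and integers $N_j\to\infty$ satisfy $h_jN_j^2\to K\in(0,\infty]$.
Let $\tau>0$ and $k_j=\lfloor\tau N_j^2\rfloor$.
For each $j$, let $(u^j_k,\eta^j_k)$ satisfy \eqref{eq:LM1} with $h=h_j$ for $0\le k<k_j$.
Assume the following.
\begin{enumerate}
\item The numbers $\norm{u_k^j}_{H^1}$ and $|\eta_k^j|$ are uniformly bounded, and $\norm{\partial_1u_k^j}\le R$.
\item For some $\alpha>0$, the sequence $u_0^j-\alpha N_j^{-1}\sin(N_jx_1)$ converges in $H^1$.
\item $\liminf_{j\to\infty}k_j^{-1}\sum_{k<k_j}\eta_k^j\int f'(u_k^{j*})\ge\gamma$.
\end{enumerate}
Then
\[
 \frac\alpha2\exp\Bigl(\frac{2\tau}{\eps^2}\Bigl(\theta\gamma-\frac2K\Bigr)\Bigr)\le R.
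\]
\end{lemma}

\begin{proof}
We omit $j$ where no confusion arises, and put
\[
 G_k=\eta_kf'(u_k^*),\qquad v_k=(-1)^ke^{-iNx_1}\partial_1u_k,\qquad\tilde v_k=(-1)^ke^{-iNx_1}\partial_1u_k^*.
\]
Thus $\norm{v_k}\le R$, and $\tilde v_k=(1+\beta)v_k+\beta v_{k-1}$ for $k\ge1$.
Since $\nabla G_k=6\eta_ku_k^*\nabla u_k^*$, the functions $G_k$ are bounded in $W^{1,3/2}$.
As $d\le3$, they lie in a fixed compact subset of $L^2$.

Fix $\zeta\in\ZZ^d$, and let $\xi=(N,0,\dots,0)+\zeta$.
Differentiating \eqref{eq:AB} in $x_1$ and taking the Fourier coefficient at $\xi$, we obtain
\begin{equation}\label{eq:vk}
 \hat v_{k+1}(\zeta)-\hat v_k(\zeta)=-2a(\xi)\hat v_k(\zeta)+b(\xi)\,\widehat{G_k\tilde v_k}(\zeta).
\end{equation}
As $j\to\infty$,
\begin{equation}\label{eq:symbols}
 N^2a(\xi)\to\frac{2}{\eps^2K},\qquad N^2b(\xi)\to\frac{2}{\eps^2}.
\end{equation}
Since $G_k\tilde v_k$ is bounded in $L^1$, the right-hand side of \eqref{eq:vk} is $O(N^{-2})$, uniformly in $k$.

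For $t\in[0,\tau]$, let $v^j(t)$, $\tilde v^j(t)$, and $G^j(t)$ be the values at $k=\lfloor tN_j^2\rfloor$, with $G_{k_j}:=0$.
By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that each Fourier coefficient of $v^j(t)$ converges uniformly in $t$.
The limits are the coefficients of a function $v(t)$ with $\norm{v(t)}\le R$.
Assumption (2) gives $v(0)=\alpha/2$.
For $t>0$, each coefficient of $\tilde v^j(t)$ converges boundedly to that of $\theta v(t)$.
We may also assume that $G^j\rightharpoonup G$ in $L^2((0,\tau)\times\TT^d)$.
By assumption (3), $\int_0^\tau\!\int G\ge\tau\gamma$.

To pass to the limit in the product, write
\[
 \widehat{G^j\tilde v^j}(\zeta)=\sum_{\zeta'}\widehat{G^j}(\zeta-\zeta')\,\widehat{\tilde v^j}(\zeta').
\]
The tails of this series are small uniformly in $j$ and $t$, by the Cauchy--Schwarz inequality and the compactness of the family $\{G_k\}$.
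Each term is the product of a weakly and a strongly convergent sequence in $L^2(0,\tau)$.
(This is a standard compensated compactness argument; cf.~\cite[Lemma~5.1]{Lions}.)
Summing \eqref{eq:vk} over $k$ and using \eqref{eq:symbols}, we conclude that, for every $t\in[0,\tau]$,
\[
 v(t)=\frac\alpha2+\int_0^t\Gamma(s)v(s)\,\rd s\quad\text{in }L^1(\TT^d),\qquad\Gamma:=\frac{2}{\eps^2}\Bigl(\theta G-\frac2K\Bigr).
\]
By Fubini's theorem, for almost every $x$ this is a scalar linear integral equation with an integrable coefficient.
Therefore $v(\tau,x)=\frac\alpha2\exp\int_0^\tau\Gamma(s,x)\,\rd s$.
Jensen's inequality now gives
\[
 R\ge\int v(\tau)\ge\frac\alpha2\exp\Bigl(\int_0^\tau\!\!\int\Gamma\Bigr),
\]
and the assertion follows.
\end{proof}

\begin{proposition}\label{prop:generic}
There is a meagre set $\mathcal Z\subset X$ with the following property.
If $u_0\notin\mathcal Z$, then every orbit with $\sup_k(\norm{u_k}_{H^1}+|\eta_k|)<\infty$ satisfies
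\[
 \liminf_{k\to\infty}\,\eta_k\int f'(u_k^*)\le0.
\]
\end{proposition}

\begin{proof}
For an integer $n\ge1$, let $\mathcal Z_n$ be the set of data having an orbit such that $\norm{u_k}_{H^1}+|\eta_k|\le n$ for all $k$, and $\eta_k\int f'(u_k^*)\ge1/n$ for $k\ge n$.
It suffices to show that $\mathcal Z_n$ is nowhere dense.

Suppose that its closure contains a ball centered at $\bar u$.
For a small $\alpha>0$, the ball contains $\bar u+\alpha j^{-1}\sin(jx_1)$ for all $j\ge1$.
Choose $u_0^j\in\mathcal Z_n$ within $H^1$ distance $1/j$ of this function.
Lemma~\ref{lem:growth} applies with $h_j=h$, $N_j=j$, $K=\infty$, $\gamma=1/n$, $R=n$, and any $\tau>0$.
Its conclusion fails for large $\tau$.
\end{proof}

Combining Proposition~\ref{prop:generic} with \eqref{eq:asymp}, we obtain the first main result.

\begin{theorem}\label{thm:generic}
Let $d\le3$, $0\le S<2$, $\beta\in\{0,\frac12\}$, and $h>0$.
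If $V(u_0)<V_c$ and $u_0$ lies outside the meagre set $\mathcal Z\subset X$, then \eqref{eq:LM} has no global solution such that $\eta_k\ge0$ for all large $k$.
\end{theorem}

Choosing $N$ of order $h^{-1/2}$ in Lemma~\ref{lem:growth} gives a bound on the life span that does not improve as $h\to0$.

\begin{theorem}\label{thm:lifespan}
Let $0\le S<2$, $0<\eta_-\le\eta_+<\infty$, $\gamma=\eta_-\gamma_0$, and $2/(\theta\gamma)<K<\infty$.
Let $\bar u\in X$ and $\alpha>0$ satisfy $V(\bar u)+\alpha^2/4<V_c$.
Put
\[
 N=\bigl\lceil\sqrt{K/h}\,\bigr\rceil,\qquad u_0=\bar u+\frac{\alpha}{\eps N}\sin(Nx_1),\qquad T=\frac{\eps^2K^2}{2(\theta\gamma K-2)}\log\frac1\alpha.
\]
Then, for all sufficiently small $h$, the scheme \eqref{eq:LM} cannot perform $\lfloor T/h\rfloor$ steps from $u_0$ with multipliers in $[\eta_-,\eta_+]$.

The same holds for the Fourier--Galerkin scheme, in which $\bar u$ and $f(u_k^*)$ are projected onto the modes $|\xi|\le M(h)$, provided that $\liminf_{h\to0}hM(h)^2>K$.
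\end{theorem}

\begin{proof}
Suppose that such solutions exist along a sequence $h_j\to0$.
Since $V(u_0)\to V(\bar u)+\alpha^2/4$, we have $V(u_k)<V_c$ for large $j$.
Hence $\norm{\partial_1u_k}\le\sqrt{2V_c}/\eps$.
By Lemma~\ref{lem:low},
\[
 \eta_k\int f'(u_k^*)\ge\gamma-C\norm{\delta u_{k-1}}.
\]
Lemma~\ref{lem:diss} and \eqref{eq:interp} give $\sum_k\norm{\delta u_k}^4\le Ch_j$, so the last term tends to zero uniformly in $k$.
Lemma~\ref{lem:growth} therefore applies, with amplitude $\alpha/\eps$, for every $\tau<T/K$.
Letting $\tau\to T/K$, we obtain $1/2\le\sqrt{2V_c}$.
This is false, because $V_c\le\frac14(1-1/\sqrt3)^2<1/8$.

The Galerkin scheme satisfies the same dissipation law, and the projections of $\bar u$ converge in $H^1$.
For each fixed $\zeta$, the identity \eqref{eq:vk} remains valid for large $j$, since $M-N\to\infty$.
Thus the proof is unchanged.
\end{proof}

\begin{remark}
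The choice $K=4/(\theta\gamma)$ gives $T=4\eps^2(\theta\gamma)^{-2}\log(1/\alpha)$, and the perturbation is $O(\sqrt h)$ in the maximum norm.
The Galerkin scheme is subject to this breakdown as soon as $\liminf hM^2>2/(\theta\gamma)$.
Avoiding it thus requires a mesh restriction of parabolic type.
\end{remark}

\subsection{Nonexistence results for smooth data}\label{sec:smooth}

Smooth functions form a meagre subset of $H^1$, so Theorem~\ref{thm:generic} says nothing about them.
To treat them, we prove an interior regularity estimate for orbits.

Let $P_N$, $N=1,2,4,\dots$, be the usual smooth Littlewood--Paley projections, with $P_N$ supported in $N/2\le|\xi|\le2N$ for $N\ge2$.
Let $\mathcal B^s$ be the Besov space with norm $\sup_NN^s\norm{P_Ng}$.
Then $H^s\subset\mathcal B^s\subset H^{s-1/2}$ and $C^{1/2}\subset\mathcal B^{1/2}$.
The following is a standard consequence of Bony's decomposition (see~\cite[Chapter~2]{BCD}).

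\begin{lemma}\label{lem:product}
Let $s>0$ and $\chi\in C^\infty(\TT^d)$.
Uniformly for $g$ in bounded subsets of $C^{1/2}\cap\mathcal B^s$,
\[
 \norm{P_N(\chi f(g))-f'(g)P_N(\chi g)}=O(N^{-s-1/2}).
\]
\end{lemma}

\begin{proof}
We first show that, for $g_1,g_2$ in such a bounded set,
\begin{equation}\label{eq:leibniz}
 \norm{P_N(g_1g_2)-g_1P_Ng_2-g_2P_Ng_1}=O(N^{-s-1/2}).
\end{equation}
The kernel representation of $P_N$ shows that $\norm{P_Ng_1}_{L^\infty}$, $\norm{g_1-P_{\le N}g_1}_{L^\infty}$, and the $L^2$ operator norm of $[P_N,g_1]$ are $O(N^{-1/2})$.
Expand $g_1g_2=\sum P_{N_1}g_1\,P_{N_2}g_2$.

The terms with $1/8<N_1/N_2<8$ survive the projection $P_N$ only if $N_2\gtrsim N$.
They contribute at most $C\sum_{N_2\gtrsim N}N_2^{-s-1/2}$.
The terms with $N_1\le N_2/8$ contribute
\[
 \sum_{N/8\le N_2\le8N}P_N\bigl(P_{\le N_2/8}g_1\cdot P_{N_2}g_2\bigr).
\]
Replacing $P_{\le N_2/8}g_1$ by $g_1$ and commuting $g_1$ with $P_N$ turns this sum into $g_1P_Ng_2$, with an error $O(N^{-s-1/2})$.
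The remaining terms are symmetric, and \eqref{eq:leibniz} follows.

In particular, $C^{1/2}\cap\mathcal B^s$ is an algebra.
Applying \eqref{eq:leibniz} twice gives $P_Nf(g)=f'(g)P_Ng$ up to the stated error.
Taking $g_1=\chi$ shows that $\chi$ commutes with $P_N$ up to the same error.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $U\subset\TT^d$ be an open ball and $n\ge1$ an integer.
Suppose that an orbit satisfies
\begin{equation}\label{eq:persist}
\begin{aligned}
 &\norm{u_k}_{C^{1/2}}+|\eta_k|\le n&&\text{for all }k\ge0,\\
 &\eta_k\ge1/n\quad\text{and}\quad|u_k^*|\ge c+1/n\ \text{ on }U&&\text{for all }k\ge n.
\end{aligned}
\end{equation}
Then, for every $\chi\in C_c^\infty(U)$ and every $s$, we have $\sup_{k\ge0}\norm{\chi u_k}_{H^s}\le C$.
The constant depends only on $n$, $U$, $\chi$, $s$, and the parameters of the scheme.
\end{proposition}

\begin{proof}
We show by induction on $s=\frac12,1,\frac32,\dots$ that $\chi u_k$ is bounded in $\mathcal B^s$ for every $\chi\in C_c^\infty(U)$.
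The case $s=\frac12$ is contained in \eqref{eq:persist}.
Assume the claim for some $s$.
All bounds below are uniform in $k$, $N$, and the orbit, and the $O$-terms are measured in $L^2$.

\emph{Step 1: the nonlinear term.}
Given $\chi$, choose $\tilde\chi\in C_c^\infty(U)$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on the support of $\chi$.
Put
\[
 g_k=\tilde\chi u_k^*\pm(1-\tilde\chi)(c+1).
\]
For $k\ge n$ the sign is that of $u_k^*$ on $U$, and for $k<n$ it is arbitrary.
The functions $g_k$ are bounded in $C^{1/2}\cap\mathcal B^s$.
For $k\ge n$, we have $|g_k|\ge c+1/n$ on all of $\TT^d$, and hence
\begin{equation}\label{eq:positive}
 \eta_kf'(g_k)\ge3/n^3.
\end{equation}
Since $g_k=u_k^*$ on the support of $\chi$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:paralin}
 P_N(\chi f(u_k^*))=f'(g_k)P_N(\chi u_k^*)+O(N^{-s-1/2}).
\end{equation}
In particular, $\chi f(u_k^*)$ is bounded in $\mathcal B^s$ for every $\chi\in C_c^\infty(U)$.

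\emph{Step 2: localization.}
The sum $\sigma_k=u_{k+1}+u_k$ solves the fourth-order elliptic equation
\[
 L\sigma_k=2u_k+h\eta_k\Delta f(u_k^*),\qquad L:=1-\tfrac h2\Delta Q=A^{-1}.
\]
The right-hand side is bounded in $H^{s-5/2}_{\mathrm{loc}}(U)$, and $\sigma_k$ is bounded in $L^2$.
By interior elliptic regularity, $\sigma_k$ is bounded in $H^{s+3/2}_{\mathrm{loc}}(U)$.
Consequently,
\[
 \rho_k:=2\chi u_k-h\eta_k[\Delta,\chi]f(u_k^*)+[L,\chi]\sigma_k
\]
is bounded in $H^{s-3/2}$, and
\begin{equation}\label{eq:local}
 \chi\sigma_k=-\eta_kB(\chi f(u_k^*))+A\rho_k.
\end{equation}

\emph{Step 3: the estimate at one frequency.}
Let $N\ge2$ and $z_k=(-1)^kP_N(\chi u_k)$.
On the support of $P_N$, the symbols of $B$ and $B^{-1}A$ are comparable to $N^{-2}$.
Thus \eqref{eq:local} can be written as
\[
 z_{k+1}-z_k=By_k,\qquad y_k=(-1)^k\eta_kP_N(\chi f(u_k^*))+O(N^{-s-1/2}),
\]
where $y_k$ has frequencies in the same annulus.
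It follows that
\begin{equation}\label{eq:slow}
 z_{k+1}-z_k=O(N^{-s-2}).
\end{equation}
For $k\ge1$, we have $(-1)^kP_N(\chi u_k^*)=(1+\beta)z_k+\beta z_{k-1}$.
Hence \eqref{eq:paralin} and \eqref{eq:slow} give
\[
 y_k=\theta\eta_kf'(g_k)z_k+O(N^{-s-1/2}).
\]

Let $J_k=\inprd{B^{-1}z_k}{z_k}$, which is comparable to $N^2\norm{z_k}^2$.
By \eqref{eq:positive} and Young's inequality, there are $\kappa,C_1>0$ such that, for $k\ge n$,
\begin{align*}
 J_{k+1}-J_k&\ge2\inprd{y_k}{z_k}\ge6n^{-3}\norm{z_k}^2-CN^{-s-1/2}\norm{z_k}\\
 &\ge\kappa N^{-2}\bigl(J_k-C_1N^{1-2s}\bigr).
\end{align*}
If $J_k-C_1N^{1-2s}$ were positive for some $k\ge n$, it would grow geometrically from then on.
This is impossible, since $J_k$ is bounded in $k$ for fixed $N$.
Therefore $z_k=O(N^{-s-1/2})$ for $k\ge n$.
By \eqref{eq:slow}, the same bound holds for $k<n$.
The frequency $N=1$ is controlled by \eqref{eq:persist}, and the claim follows for $s+\frac12$.
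\end{proof}

\begin{lemma}\label{lem:meagre}
Let $\mathcal Y$ be the set of data having an orbit that satisfies \eqref{eq:persist} for some $U$ and $n$.
Then $\mathcal Y\cap C^\infty$ is meagre in $X\cap C^\infty$.
For $d=1$, the set $\mathcal Y\cap X_{\mathrm e}\cap C^\infty$ is meagre in $X_{\mathrm e}\cap C^\infty$.
\end{lemma}

\begin{proof}
We may restrict $U$ to a countable base of balls.
Fix $U$, $n$, and a nonzero $\chi\in C_c^\infty(U)$.
By Proposition~\ref{prop:reg}, the corresponding data lie in a closed set of the form
\[
 \{u:\norm{\chi u}_{H^s}\le C_s\text{ for all integers }s\ge0\}.
\]
Every $C^\infty$ neighborhood of $u$ contains $u+N^{-s}\cos(Nx_1)$ for some $s$ and all large integers $N$.
Since $\norm{\chi N^{-s}\cos(Nx_1)}_{H^{s+1}}\to\infty$, this closed set has empty interior in both spaces.
\end{proof}

The next theorem places no restriction on the multipliers.

\begin{theorem}\label{thm:conv}
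Let $d\le3$, $S\ge0$, $\beta\in\{0,\frac12\}$, and $h>0$.
Suppose that a global solution is bounded in $C^{1/2}$, which is automatic for $d=1$.
Suppose also that it converges in $L^2$ to a nonconstant equilibrium $u_\infty$ with $\max F''(u_\infty)>S$.
Then $u_0$ is $C^\infty$ on $\{F''(u_\infty)>S\}$, and $u_0\in\mathcal Y$.
In particular, the smooth data for which this happens for some such $u_\infty$ form a meagre set.
\end{theorem}

\begin{proof}
The convergence is uniform, and $\eta_k\to1$ by Lemmas~\ref{lem:diss} and~\ref{lem:limit}.
Let $U$ be a ball whose closure lies in $\{F''(u_\infty)>S\}=\{|u_\infty|>c\}$.
Then \eqref{eq:persist} holds for large $n$, and we apply Proposition~\ref{prop:reg} and Lemma~\ref{lem:meagre}.
\end{proof}

For the one-dimensional Neumann problem, the assumption of convergence can be dropped.
To this end, we describe the possible limit points.

\begin{lemma}\label{lem:ode}
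Let $d=1$, $S<2$, $u\in X$, and $V(u)<V_c$.
Suppose that $Qu+\eta f(u)$ is constant.
Then $|u|>c$ at every critical point of $u$.
If $V(u)<V_c/225$, then $\eta>0$.
\end{lemma}

\begin{proof}
The function $u$ is a nonconstant periodic solution of an equation $u''=g(u)$ with polynomial $g$.
By uniqueness, its critical points are isolated, and $u$ is symmetric about each of them.
Its only critical values are therefore $u_+=\max u$ and $u_-=\min u$.
Lemma~\ref{lem:low} gives the first assertion.

Since $u$ is not constant, $\eta\ne0$.
Suppose that $\eta<0$.
The first integral of the equation takes the form
\[
 \frac{\eps^2}{2}(u')^2=\frac{|\eta|}{4}(u_+-u)(u-u_-)P(u),
\]
where $P$ is a monic quadratic that is positive on $(u_-,u_+)$.
Replacing $(u,m)$ by $(-u,-m)$ if necessary, we may assume that $P$ is increasing on $[0,\infty)$.
The distribution of the values of $u$ has a density proportional to $1/|u'|$.
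On $[0,u_+)$, this density thus equals $\psi(t)(u_+-t)^{-1/2}$ with $\psi$ decreasing.
We have
\[
 \int_0^{\min\{2,u_+\}}\frac{\rd t}{\sqrt{u_+-t}}\le\frac{4}{\sqrt{u_+}},\qquad\int_0^c\frac{\rd t}{\sqrt{u_+-t}}\ge\frac{c}{\sqrt{u_+}}.
\]
With $I:=\int|1-u^2|\le2\sqrt{V(u)}$, the normalized measures therefore satisfy
\[
 |\{c<u<2\}|\le\frac4c\,|\{0<u<c\}|\le\frac{4I}{c(1-c^2)}.
\]
Outside $\{c<u<2\}$, we have $|1+u|\le|1-u^2|/(1-c)$.
Using $c\ge1/\sqrt3$, we obtain
\[
 1-|m|\le\int(1+u)\le\frac{I}{1-c}+\frac{12I}{c(1-c^2)}\le\frac{15I}{1-c}.
\]
This implies $V(u)\ge V_c/225$.
\end{proof}

\begin{theorem}\label{thm:neumann}
Let $d=1$, $0\le S<2$, $\beta\in\{0,\frac12\}$, and $h>0$.
Let $u_0\in X_{\mathrm e}$ either fail to be $C^\infty$ in every neighborhood of $x=0$, or lie outside $\mathcal Y$.
The latter holds for generic $u_0\in X_{\mathrm e}\cap C^\infty$.
\begin{enumerate}
\item If $V(u_0)<V_c$, then \eqref{eq:LM} has no global solution with $\eta_k\ge0$ for all large $k$.
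\item If $V(u_0)<V_c/225$, then \eqref{eq:LM} has no global solution at all.
Moreover, there is a finite number of steps that no choice of real roots can complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a global solution of the stated kind exists.
It is bounded in $H^1\subset C^{1/2}$, and its multipliers are bounded by \eqref{eq:asymp}.
We also have $\liminf\eta_k>0$.
In case (1) this follows from \eqref{eq:asymp}, and in case (2) from Lemmas~\ref{lem:limit} and~\ref{lem:ode}.

Every limit point $u$ is even and solves the equation in Lemma~\ref{lem:limit}, so $x=0$ is one of its critical points.
By Lemma~\ref{lem:ode}, $|u(0)|>c$.
Compactness in $C^0$ gives $\liminf|u_k^*(0)|>c$.
By equicontinuity, \eqref{eq:persist} then holds for some $n$ and some interval $U$ around $0$.
Thus $u_0\in\mathcal Y$, and $u_0$ is $C^\infty$ on $U$ by Proposition~\ref{prop:reg}.
This contradicts the assumption.

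For the last assertion, note that \eqref{eq:LM2} is a polynomial equation of degree four in $\eta_k$ unless $Bf(u_k^*)=0$.
In the latter case, $u_{k+1}$ does not depend on $\eta_k$.
Hence there are at most four candidates for $u_{k+1}$ at each step.
The tree of finite solution sequences has no infinite branch, so it is finite by K\"onig's lemma.
\end{proof}

\begin{remark}
Consider the Neumann problem on $(0,\pi)$ with $m=0$ and
\[
 u_0(x)=\tanh\frac{x-\pi/2}{\sqrt2\,\eps}.
\]
Its even extension has a corner at $0$, and $V(u_0)\le\frac{2\sqrt2}{3\pi}\eps$.
For any $S<2$ and all sufficiently small $\eps$, assertion (2) therefore applies for every $h>0$.
For $S=0$, assertion (1) applies whenever $\eps\le1/8$.
\end{remark}

\section{An existence theorem above the threshold}\label{sec:ex}

We now show that the condition $\max F''(u_\infty)>S$ in Theorem~\ref{thm:conv} is sharp.
The proof uses the intermediate value theorem, as in \cite{OS}, together with the concavity of the explicit part, as in Eyre's convex splitting~\cite{Eyre}.

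\begin{theorem}\label{thm:exist}
Let $d=1$, $\beta=0$, and $h>0$.
Let $u_\infty$ be a nonconstant strict local minimizer of $V$ on $X_{\mathrm e}$ that is isolated among the equilibria in $X_{\mathrm e}$.
If $\max F''(u_\infty)<S$, then every $u_0$ in a neighborhood of $u_\infty$ in $X_{\mathrm e}$ has a global solution such that $\eta_k\in[\frac12,\frac32]$, $\eta_k\to1$, and $u_k\to u_\infty$ uniformly.
\end{theorem}

\begin{proof}
Let $u^+(\eta)=-u+2Au-\eta Bf(u)$, and put
\[
 \Phi(u,\eta)=V(u^+(\eta))-V(u)+\frac1h\norm{u^+(\eta)-u}_{-1}^2.
\]
By Lemma~\ref{lem:diss}, the scalar equation \eqref{eq:LM2} is $\Phi(u_k,\eta_k)=0$.
Denote by $\mathcal N_r$ the closed ball of radius $r$ around $u_\infty$ in $X_{\mathrm e}$.
The assumption on $S$ means that $\max|u_\infty|<c$.
Choose $r$ so that $u_\infty$ is the only minimizer and the only equilibrium in $\mathcal N_r$, and so that $\max|u|\le c$ for $u\in\mathcal N_r$.

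We have $u_\infty^+(\eta)=u_\infty-(\eta-1)q$ with $q=Bf(u_\infty)\ne0$.
Fix $\rho\in(0,\frac12]$ with $\rho\norm{q}_{H^1}<r$.
Then $\Phi(u_\infty,1\pm\rho)>0$.
By continuity, there is $r'\in(0,r)$ such that every $u\in\mathcal N_{r'}$ satisfies $\Phi(u,1\pm\rho)>0$, and $u^+(\eta)\in\mathcal N_r$ for $|\eta-1|\le\rho$.

Since $E$ is concave on $\mathcal N_r$, Lemma~\ref{lem:diss} gives $\Phi(u,1)\le0$.
Thus $\Phi(u,\cdot)$ has a root in $[1-\rho,1]$ and a root in $[1,1+\rho]$.
The function $\eta\mapsto\norm{u^+(\eta)-u}_{-1}$ is convex, so one of these roots satisfies
\begin{equation}\label{eq:select}
 \norm{u^+(\eta)-u}_{-1}\ge\norm{u^+(1)-u}_{-1}.
\end{equation}
We select such a root at each step.

A minimizing sequence in $\mathcal N_r$ converges weakly to $u_\infty$.
It also converges strongly, because the energies converge.
Hence there is $V_1>V(u_\infty)$ such that $\{u\in\mathcal N_r:V(u)<V_1\}\subset\mathcal N_{r'}$.
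This neighborhood is invariant under the step just defined, and so the solution is global.

By \eqref{eq:select} and Lemma~\ref{lem:diss}, $\norm{u_k^+(1)-u_k}_{-1}\to0$.
Every limit point $u\in\mathcal N_r$ therefore satisfies $u^+(1)=u$, which means that it is an equilibrium.
Thus $u=u_\infty$.
The convergence is uniform by compact embedding, and $\eta_k\to1$ by Lemma~\ref{lem:limit}.
\end{proof}

In this setting, and for every $h>0$, the smooth even data from which some solution converges to $u_\infty$ contain a nonempty open set if $S>\max F''(u_\infty)$.
They form a meagre set if $S<\max F''(u_\infty)$.

\section{Two variants of the scheme}\label{sec:var}

\subsection{The scalar auxiliary variable scheme}

Choose $C_0$ with $E+C_0\ge1$ on $X$, and put $s_k=\sqrt{E(u_k^*)+C_0}$.
The Crank--Nicolson SAV scheme~\cite{SXY} consists of \eqref{eq:LM1} and
\[
 \eta_k=\frac{r_{k+1}+r_k}{2s_k},\qquad r_{k+1}-r_k=\frac{\inprd{f(u_k^*)}{\delta u_k}}{2s_k},\qquad r_0=s_0.
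\]
It is linear and uniquely solvable at every step, so the obstruction must appear in a different form.
Recall that, if $V(u_0)<V_c$, all limit points of the exact solution of \eqref{eq:CH} are equilibria with energy below $V_c$.

\begin{theorem}\label{thm:sav}
Let $d\le3$, $0\le S<2$, $\beta\in\{0,\frac12\}$, and $h>0$.
For every $u_0\in X$ outside the meagre set $\mathcal Z$, the SAV solution has a limit point that is not an equilibrium with energy below $V_c$.
Moreover, Theorem~\ref{thm:conv} holds for SAV solutions.
\end{theorem}

\begin{proof}
We have $r_{k+1}^2-r_k^2=\eta_k\inprd{f(u_k^*)}{\delta u_k}$.
Testing \eqref{eq:weak} with $\delta u_k$ then shows that $\frac12\inprd{u_k}{Qu_k}+r_k^2$ decreases by $\norm{\delta u_k}_{-1}^2/h$ at each step.
Hence $\norm{u_k}_{H^1}$ and $|\eta_k|$ are bounded, and $\norm{\delta u_k}_{-1}\to0$.
No other consequence of \eqref{eq:LM2} was used in the proof of Theorem~\ref{thm:conv}.

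By Proposition~\ref{prop:generic}, there is a subsequence along which $\eta_k\int f'(u_k^*)$ tends to some $\ell\le0$ and $u_k$ tends to a limit point $u$.
If $u$ were an equilibrium with $V(u)<V_c$, Lemmas~\ref{lem:low} and~\ref{lem:limit} would give $\ell\ge\gamma_0>0$.
\end{proof}

\subsection{The damped scheme}

Cheng, Shen, and Wang~\cite{CSW} take $S=0$ and $\beta=\frac12$, keep \eqref{eq:LM2}, and replace \eqref{eq:LM1} by
\begin{equation}\label{eq:damped}
 \frac{\delta u_k}{h}=\Delta\Bigl(Q\Bigl(\frac34u_{k+1}+\frac14u_{k-1}\Bigr)+\eta_kf(u_k^*)\Bigr).
\end{equation}
We again start with $u_{-1}=u_0$.
This scheme damps the highest frequencies, and Section~\ref{sec:non} does not apply to it.
With $\eta_k=1$, its linearization at $u=\pm1$ has the characteristic polynomial
\[
 (p+\tfrac34q)z^2+(3-p)z+(\tfrac14q-1),\qquad p=\frac{1}{h|\xi|^2},\quad q=\eps^2|\xi|^2.
\]
Its roots lie in the closed unit disk exactly when $2p+q\ge4$.
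This holds for all real $\xi\ne0$ exactly when $h\le\eps^2/2$.
The next theorem shows that multipliers close to $1$ do not remove this restriction.

\begin{theorem}\label{thm:damped}
Let $0<\eta_-\le\eta_+<\infty$, $\lambda>1/(2\eta_-^2)$, and $\Lambda>0$.
There is $C>0$ such that the following holds for each $\alpha\in(0,\frac12)$ and all sufficiently small $\eps$.
Let $h=\lambda\eps^2$ and $N=\lceil(2/\lambda)^{1/4}/\eps\rceil$, and let $\bar u\in X$ satisfy $V(\bar u)\le\Lambda\eps$.
Then, from at least one of the two data
\[
 u_0=\bar u\pm\alpha\sqrt\eps\,\sin(Nx_1),
\]
the scheme \eqref{eq:damped}, \eqref{eq:LM2} cannot perform $\lceil C\log(1/\alpha)\rceil$ steps with multipliers in $[\eta_-,\eta_+]$.
\end{theorem}

\begin{proof}
All estimates are uniform in $\bar u$, $\alpha$, and $k$.
Both data satisfy $V(u_0)=O(\eps)$.
We have
\[
 \tfrac34u_{k+1}+\tfrac14u_{k-1}=\tfrac12(u_{k+1}+u_k)+\tfrac14(\delta u_k-\delta u_{k-1}).
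\]
Arguing as in Lemma~\ref{lem:diss} (cf.~\cite{CSW}), we see that $V(u_k)+\frac{\eps^2}{8}\norm{\nabla\delta u_{k-1}}^2$ decreases by at least $\norm{\delta u_k}_{-1}^2/h$ at each step.
Together with \eqref{eq:interp}, this gives
\[
 \norm{\nabla u_k}=O(\eps^{-1/2}),\qquad\norm{u_k^2-1}=O(\eps^{1/2}),\qquad\norm{\delta u_k}=O(\eps^{1/2}).
\]
Put $w_k=2(u_k^2-1)+2(u_{k+1}^2-1)$, so that $(\delta u_k)^2\le4+w_k$.
Then
\[
 \norm{\delta u_k}_{L^4}^4\le4\norm{\delta u_k}^2+\norm{\delta u_k}_{L^4}^2\norm{w_k}.
\]
Hence $\norm{\delta u_k}_{L^4}\to0$ as $\eps\to0$, and therefore $\norm{f'(u_k^*)-2}=3\norm{(u_k^*)^2-1}\to0$.

Put $y_k=(-1)^k\sqrt\eps\,\inprd{\partial_1u_k}{\cos(Nx_1)}$.
Then $y_k=O(1)$ and $y_{-1}=-y_0$.
For one of the two data, $|y_0|\ge\frac\alpha2(2/\lambda)^{1/4}$.
Changing the sign of all $y_k$ if necessary, we may assume that $y_0>0$.

Let $p=(2\lambda)^{-1/2}$, so that $p<\eta_-$, $1/(hN^2)\to p$, and $\eps^2N^2\to2p$.
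Differentiating \eqref{eq:damped} in $x_1$ and testing with $\cos(Nx_1)$, we obtain
\[
 \tfrac52p\,y_{k+1}=(3\eta_k-p)y_k+(\eta_k-\tfrac12p)y_{k-1}+o(1).
\]
For $k=0$, this gives $y_1\ge\frac35y_0-o(1)$.
Both coefficients on the right are positive.
Their sum is at least $\frac52p\varrho$, where $\varrho=(8\eta_--3p)/(5p)>1$.
By induction, $y_{2l}\ge\frac35\varrho^ly_0-o(1)$ for every fixed $l$.
This contradicts $y_{2l}=O(1)$ when $l$ is a sufficiently large multiple of $\log(1/\alpha)$ and $\eps$ is small.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the Cahn--Hilliard equation with $S<2$, the dissipation law of the Crank--Nicolson Lagrange multiplier scheme holds for every step size.
Yet, for generic low-energy data, no step size gives a global solution with nonnegative multipliers.
A scalar factor in front of the explicit force can change the growth rate of the unstable high frequencies, but it cannot change the sign of that rate while it remains positive.
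The corresponding SAV scheme avoids termination, but generically has an incorrect limit point.

Three questions are left open.
First, for smooth data in two and three dimensions, we have excluded only H\"older-bounded convergence to phase-separated equilibria, and not every global solution.
Second, we have not proved Theorem~\ref{thm:exist} for the extrapolated predictor.
Third, we do not know when the damped scheme has global solutions below its linear stability limit.

\begin{thebibliography}{99}

\bibitem{ARW}
U.~M. Ascher, S.~J. Ruuth, and B.~T.~R. Wetton.
Implicit-explicit methods for time-dependent partial differential equations.
\emph{SIAM J. Numer. Anal.}, 32:797--823, 1995.

\bibitem{BCD}
H.~Bahouri, J.-Y. Chemin, and R.~Danchin.
\emph{Fourier Analysis and Nonlinear Partial Differential Equations}.
Springer, 2011.

\bibitem{BPA}
A.~Bouchriti, M.~Pierre, and N.~E. Alaa.
Remarks on the asymptotic behavior of scalar auxiliary variable (SAV) schemes for gradient-like flows.
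\emph{J. Appl. Anal. Comput.}, 10:2198--2219, 2020.

\bibitem{CLS}
Q.~Cheng, C.~Liu, and J.~Shen.
A new Lagrange multiplier approach for gradient flows.
\emph{Comput. Methods Appl. Mech. Engrg.}, 367:113070, 2020.

\bibitem{CSW}
Q.~Cheng, J.~Shen, and C.~Wang.
Unique solvability and error analysis of the Lagrange multiplier approach for gradient flows.
arXiv:2405.03415, 2024.

\bibitem{Eyre}
D.~J. Eyre.
Unconditionally gradient stable time marching the Cahn--Hilliard equation.
\emph{Mater. Res. Soc. Symp. Proc.}, 529:39--46, 1998.

\bibitem{JZ}
X.~Jing and J.~Zhao.
Relaxed Lagrange multiplier (RLM) schemes for phase field models preserving the relaxed original energy dissipation law.
arXiv:2607.00355, 2026.

\bibitem{Lions}
P.-L. Lions.
\emph{Mathematical Topics in Fluid Mechanics, Vol.~2: Compressible Models}.
Oxford University Press, 1998.

\bibitem{OS}
K.~Onuma and S.~Sato.
Existence results on Lagrange multiplier approach for gradient flows and application to optimization.
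arXiv:2110.15550, 2021.

\bibitem{SXY}
J.~Shen, J.~Xu, and J.~Yang.
A new class of efficient and robust energy stable schemes for gradient flows.
\emph{SIAM Rev.}, 61:474--506, 2019.

\bibitem{ZQW}
J.~Zhang, C.~Quan, and X.~Wang.
A relaxed Lagrange multiplier approach for phase field models.
arXiv:2407.17258, 2024.

\end{thebibliography}

\end{document}
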